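\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\sc Almost Weighted Committee Games}\\[1.5ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A committee game maps the rankings of $n$ players to one of $m$ alternatives. Whether it is a weighted version of a given scoring rule depends on exponentially many linear constraints. We show that if any three of them can be met by non-zero weights that respect a fixed order of the players, then one weight vector reproduces every decision that the first $L$ players cannot change. Here $L$ is bounded independently of $n$, and also of $m$ if first place scores more than second. Two constraints do not suffice for plurality rule. For Borda rule with $m\ge3$, however, the conclusion already follows from the analogue of completeness of simple games. It also holds for every 2-trade robust constant-sum simple game.
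\end{abstract}

\noindent{\small\textbf{Keywords:} weighted voting $\cdot$ committee games $\cdot$ complete simple games $\cdot$ scoring rules $\cdot$ trade robustness}

\section{Introduction}

Take a cooperative with 100 founders, 100 regular members and 100 associates. A motion passes if it finds a majority in two of three counts: among the founders, among founders and regular members, and among everybody. The members are clearly ranked, since a motion never suffers when a supporter is exchanged for a more senior one. Could the statutes simply assign voting weights instead? They could not. Motions backed by $(60,50,10)$, $(60,10,90)$ or $(20,90,50)$ members of the three groups pass, and the complementary ones fail. Yet no group gives the former more support in total than the latter. None of these decisions is even close.

Now let the cooperative elect its chair from three candidates. Its statutes may process Borda points in any way that treats the candidates alike, up to tie breaking, and respects seniority when comparing point differences. One might expect even more room for rules that have no weights. We show that there is far less: however large the cooperative is, a weighted Borda count reproduces all decisions that do not hinge on a bounded number of senior members.

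Kurz, Mayer and Napel (2020) introduced \emph{weighted committee games} in order to carry the characterization and enumeration of weighted voting games over to several alternatives. Enumeration has been continued by Mayer and Napel (2021) and Kurz (2026). For characterization, Kurz et al.\ give an integer linear program with one constraint for each preference profile and each losing alternative. It decides any single instance, but leaves open which properties of a committee make weights exist.

This paper gives such properties. Call a committee \emph{weighted up to $L$ players} if some weights reproduce all decisions that a fixed set of at most $L$ players cannot change. For every scoring rule, it suffices that any \emph{three} constraints can be met by non-zero weights that respect a given order of the players (Theorem~\ref{thm:three}). One can take $L\le\min\{10^5,\,8\lceil\log_2n\rceil+6\}$ if first place scores more than second, and $m-1$ times this number otherwise. Three cannot be lowered to two for plurality rule, whatever $m\ge2$ is. For Borda rule with $m\ge3$, by contrast, it suffices that the committee is \emph{complete}, which is the monotonicity requirement sketched above (Theorem~\ref{thm:borda}). For plurality and Borda rule, no test of a bounded number of constraints at a time guarantees exact weightedness.

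The closest earlier work concerns two alternatives. A simple game is weighted if and only if it is robust against trades among any number of coalitions, and no fixed number is enough (Taylor and Zwicker 1992, 1995). Complete games can be very far from weighted (Freixas and Kurz 2014). Trades between two coalitions suffice in non-atomic games under continuity assumptions (Einy and Neyman 1990). Einy and Haimanko (2026) show that they suffice approximately if all classes of equally desirable players are large and the classes are not too many. For constant-sum games we need no assumption on classes: 2-trade robustness implies weightedness up to a bounded number of players (Theorem~\ref{thm:binary}).

Like Einy and Haimanko, we turn a local condition into approximate midpoint convexity, and our logarithmic bound iterates midpoints as theirs does. We round partial sums along the order of players, which avoids any dependence on classes. The bound that is free of $n$ rests on the theorem of Kalton and Roberts (1983) about nearly additive set functions.

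\section{Notation and definitions}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$ be the players and $A=\{a_1,\dots,a_m\}$, $m\ge2$, the alternatives. A \emph{committee} is a map $\rho$ that assigns a winner in $A$ to every profile $\PP=(P_1,\dots,P_n)$ of strict rankings. We fix a scoring rule $r$ with integer scores $s_1\ge\dots\ge s_m$ and $M:=s_1-s_m>0$. Alternative $a$ receives $s(a,P_i)=s_j$ points if it has position $j$ in $P_i$. Plurality, Borda and antiplurality rule have scores $(1,0,\dots,0)$, $(m-1,\dots,1,0)$ and $(1,\dots,1,0)$. For weights $w\ge0$, the committee $r|w$ selects the maximizer of $\sum_iw_i\,s(a,P_i)$ with the smallest index. We call $\rho$ \emph{$r$-weighted} if $\rho=r|w$ for some $w\in\mathbb N_0^n$.

For $x\in\mathbb R^n$ write $\hat x(j)=x_1+\dots+x_j$. We say that $y$ \emph{dominates} $x$, and write $x\preceq y$, if $\hat x(j)\le\hat y(j)$ for $j=1,\dots,n$. A real vector $w\ne0$ is \emph{ordered} if $w_1\ge\dots\ge w_n\ge0$. With $w_{n+1}=0$,
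\begin{equation}\label{eq:abel}
x\cdot w=\sum_{j=1}^n(w_j-w_{j+1})\,\hat x(j),
\end{equation}
so $x\preceq y$ implies $x\cdot w\le y\cdot w$ for ordered $w$.

We identify a coalition with the \emph{sign vector} in $\{-1,1\}^n$ that is $1$ on its members. A \emph{simple game} is a family $\W$ of winning coalitions that is closed under supersets and contains $N$ but not $\varnothing$. Its dual is $\W^*=\{-\sigma:\sigma\notin\W\}$, and it is \emph{constant-sum} if $\W=\W^*$. It is \emph{complete} if the players can be numbered so that every coalition that dominates a winning one wins (Carreras and Freixas 1996). It is \emph{2-trade robust} if no two winning sign vectors have the same sum as two losing ones. Such games are complete (Taylor and Zwicker 1999). We view a simple game as the committee with $m=2$ in which $a_1$ is chosen when its supporters win.

\subsection{Consistent and complete committees}

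The \emph{lead} of $a$ over $b\ne a$ at $\PP$ is the vector
\[
\ell_{ab}(\PP)=\big(s(a,P_i)-s(b,P_i)\big)_{i\in N}\in[-M,M]^n .
\]
It is \emph{revealed} if $\rho(\PP)=a$, and \emph{strictly revealed} if in addition $b$ has a smaller index than $a$. Weights $w$ \emph{meet} a revealed lead $x$ if $x\cdot w\ge0$, with strict inequality if $x$ is strictly revealed. These are the constraints in the test of Kurz et al.\ (2020): $\rho=r|w$ if and only if $w$ meets all revealed leads.

We call $\rho$ \emph{$K$-consistent} if any $K$ revealed leads, not necessarily distinct, are met by a common ordered vector. That vector may depend on the leads. We call $\rho$ \emph{complete} if
\begin{itemize}
\item[(C1)] no revealed lead has only negative partial sums, and
\item[(C2)] no revealed lead $x$ and strictly revealed lead $y$ satisfy $x+y\preceq0$.
\end{itemize}
By (C1), an alternative cannot win if it trails one rival among the first $j$ players for every $j$. By (C2), once a lead has been enough to win, an alternative with a dominating lead over some rival cannot lose to that rival, unless both wins can be ascribed to tie breaking. For constant-sum simple games this is completeness in the usual sense, with the given numbering. A committee $r|w$ with ordered $w$ is $K$-consistent for all $K$, and 2-consistency implies completeness by \eqref{eq:abel}.

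Given $H\subseteq N$, a profile is \emph{settled} if its winner stays the same however the players in $H$ change their rankings. We say that $\rho$ is \emph{$r$-weighted up to $L$ players} if there are $H$ with $|H|\le L$ and $w\in\mathbb N_0^n$ such that
\[
\rho(\PP)=r|w(\PP)\quad\text{for every settled profile }\PP .
\]
The case $L=0$ is ordinary weightedness. Throughout, let
\[
L_n=\min\big\{10^5,\ 8\lceil\log_2n\rceil+6\big\}.
\]

\section{Local conditions for weightedness}

\subsection{General scoring rules}

The constraints have $n$ unknowns, and an infeasible system can require arbitrarily many of them to exhibit its infeasibility (Proposition~\ref{prop:exact} below). Checking triples nevertheless takes care of all settled profiles. Proofs are collected in Appendix~A.

\begin{theorem}\label{thm:three}
Let $r$ be a scoring rule on $m\ge2$ alternatives. Every 3-consistent committee is $r$-weighted up to $L_n$ players if $s_1>s_2$, and up to $(m-1)L_n$ players if $s_1=s_2$.
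\end{theorem}

In this and the next two theorems, $H$ consists of the first players in the order. The weights vanish on $H$, and the winner of a settled profile has strictly the highest weighted score. So whenever the most senior players cannot affect a decision, it is a weighted vote of the others.

\subsection{Illustration}\label{sec:illustration}

A complete simple game may let two coalitions win while an even mixture of them loses by a wide margin. A third alternative prevents this under Borda rule.

Take sign vectors $\sigma$ and $\tau$, and let $d(j)$ count the $i\le j$ with $\sigma_i\ne\tau_i$. Let all players put three alternatives $b_1,b_2,b_3$ on top as shown in Table~\ref{tab:mix}. Players of the same type run through the listed rankings cyclically, in the order of their numbers.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
Type $(\sigma_i,\tau_i)$ & Rankings & Entries $(x^1_i,x^2_i)$\\
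\hline
$(1,1)$ & $b_1b_2b_3$ & $(1,1)$\\
$(-1,-1)$ & $b_3b_2b_1$ & $(-1,-1)$\\
$(1,-1)$ & $b_1b_3b_2,\ b_1b_3b_2,\ b_3b_2b_1$ & $(2,-1),\ (2,-1),\ (-1,-1)$\\
$(-1,1)$ & $b_2b_1b_3,\ b_2b_1b_3,\ b_3b_2b_1$ & $(-1,2),\ (-1,2),\ (-1,-1)$\\
\hline
\end{tabular}
\caption{A profile with Borda leads $x^1=\ell_{b_1b_2}$ and $x^2=\ell_{b_2b_3}$}\label{tab:mix}
\end{table}

The partial sums of $x^1-\sigma$ change only at players of the third type, where they run through $1,2,0,1,2,0,\dots$ The same holds for $x^2-\tau$ and the fourth type. Hence
\begin{equation}\label{eq:mix}
\sigma\preceq x^1,\qquad\tau\preceq x^2,\qquad
\hat x^1(j)+\hat x^2(j)\le\hat\sigma(j)+\hat\tau(j)+\min\{4,d(j)\}\quad\text{for all }j .
\end{equation}
If the leads $\sigma$ and $\tau$ are enough to defeat a rival, completeness eliminates $b_2$ and $b_3$. So $b_1$ wins, and its lead over $b_3$ is almost $\sigma+\tau$. The mere existence of a winner thus forces the committee to add leads.

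\subsection{Borda committees and simple games}

This observation makes the third constraint in Theorem~\ref{thm:three} superfluous for Borda rule. The hypothesis then need not mention weights at all.

\begin{theorem}\label{thm:borda}
Let $r$ be Borda rule on $m\ge3$ alternatives. Every complete committee is $r$-weighted up to $L_n$ players.
\end{theorem}

That a third alternative can force linearity is familiar from Roberts (1979), whose players report unrestricted real valuations. Young (1975) derives scoring rules from anonymity, neutrality and a variable electorate. Maskin (2025) lets social comparisons depend only on Borda leads. Gendler (2024a,\,b) shows that with anonymity and further standard axioms this yields Borda rule for more than three alternatives, but not for three. Theorem~\ref{thm:borda} concerns a fixed finite set of unequal players and uses only the winner at each profile.

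For two alternatives, classical 2-trade robustness can take the place of 3-consistency. No order needs to be given in advance.

\begin{theorem}\label{thm:binary}
Every 2-trade robust constant-sum simple game is weighted up to $L_n$ players.
\end{theorem}

If such a game decides the pairwise contests of Copeland rule, then the winner is that of a weighted Copeland committee at every profile where no contest depends on $H$.

\section{Accuracy and limits of the representation}

\subsection{Share of misrepresented profiles}

Let the \emph{influence} $I_i$ be the share of profiles at which player $i$ alone can change the winner. For simple games this is the Penrose--Banzhaf index. Because $L_n$ is bounded, the theorems give an estimate that is uniform in $n$.

\begin{corollary}\label{cor:share}
Under the assumptions of any of Theorems~\ref{thm:three}--\ref{thm:binary}, some $r$-weighted committee agrees with $\rho$ on all but a share $C\max_iI_i$ of the profiles, where $C$ depends only on $m$.
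\end{corollary}

Simple games satisfy $\sum_iI_i^2\le1$. If the most desirable class of players in a 2-trade robust constant-sum game has $n_1$ members, the share of misclassified coalitions is therefore $O(1/\sqrt{n_1})$. Einy and Haimanko (2026) obtain this rate in terms of the smallest class and for a bounded number of classes. Their games need not be constant-sum.

\subsection{Necessity of the assumptions}

Theorem~\ref{thm:three} fails with two constraints. Consequently, Theorem~\ref{thm:borda} extends neither to $m=2$ nor to plurality rule.

\begin{proposition}\label{prop:two}
For plurality rule, every $m\ge2$ and every $L\ge1$, some 2-consistent committee is not $r$-weighted up to $L$ players.
\end{proposition}

Nor can the exceptional players be avoided by checking more constraints. The following is the counterpart for committees of the examples of Taylor and Zwicker (1995). It likewise breaks the ties of a weighted rule in a non-additive way.

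\begin{proposition}\label{prop:exact}
For every scoring rule with $s_1>s_2$ and every $K$, some $K$-consistent committee is not $r$-weighted.
\end{proposition}

\section{Concluding remarks}

Voting weights are usually an assumption of the model. The above results derive them from comparisons of two, three or four decisions, with an error confined to a bounded number of players. For Borda committees with at least three alternatives, respecting a ranking of the players in the sense of completeness already amounts to weighting them up to this error.

We have not optimized constants. The logarithmic term in $L_n$ is the smaller one for any real electorate; it equals 166 for a million shareholders. The constant in Corollary~\ref{cor:share} is enormous, so that result is of asymptotic interest. We do not know the least possible $L$, whether Theorem~\ref{thm:binary} extends to games that are not constant-sum once arbitrary quotas are allowed, or exactly which scoring rules share the property in Theorem~\ref{thm:borda}. Antiplurality rule is the obvious next case.

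\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Carreras, F. and J. Freixas (1996). Complete simple games. \emph{Mathematical Social Sciences} 32, 139--155.
\item Einy, E. and O. Haimanko (2026). Large player classes and approximately weighted voting. arXiv:2610.08968.
\item Einy, E. and A. Neyman (1990). On non-atomic weighted majority games. \emph{Journal of Mathematical Economics} 19, 391--403.
\item Freixas, J. and S. Kurz (2014). On $\alpha$-roughly weighted games. \emph{International Journal of Game Theory} 43, 659--692.
\item Gendler, G. (2024a). Non-Borda elections under relaxed IIA conditions. arXiv:2408.12661.
\item Gendler, G. (2024b). Good election rules with more than three candidates are Borda. arXiv:2411.19407.
\item Kalton, N.~J. and J.~W. Roberts (1983). Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278, 803--816.
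\item Kurz, S. (2026). Weighted scoring committees with three alternatives. arXiv:2612.34911.
\item Kurz, S., A. Mayer, and S. Napel (2020). Weighted committee games. \emph{European Journal of Operational Research} 282, 972--979. arXiv:1712.03114.
\item Maskin, E. (2025). Borda's rule and Arrow's independence condition. \emph{Journal of Political Economy} 133, 385--420.
\item Mayer, A. and S. Napel (2021). Weighted scoring committees. \emph{Games} 12, 94.
\item Roberts, K. (1979). The characterization of implementable choice rules. In J.-J. Laffont (Ed.), \emph{Aggregation and Revelation of Preferences}. Amsterdam: North-Holland.
\item Taylor, A.~D. and W.~S. Zwicker (1992). A characterization of weighted voting. \emph{Proceedings of the American Mathematical Society} 115, 1089--1094.
\item Taylor, A.~D. and W.~S. Zwicker (1995). Simple games and magic squares. \emph{Journal of Combinatorial Theory, Series A} 71, 67--88.
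\item Taylor, A.~D. and W.~S. Zwicker (1999). \emph{Simple Games}. Princeton, NJ: Princeton University Press.
\item Young, H.~P. (1975). Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28, 824--838.
\end{list}}

\section*{Appendix A: Proofs}

All three theorems are deduced from Lemma~\ref{lem:core}, a statement about families of sign vectors. Its proof uses the following result.

\medskip\noindent\textbf{Kalton--Roberts theorem} (1983, Theorem 4.1). \emph{Let $T$ be finite and let $f\colon2^T\to\mathbb R$ satisfy $f(\varnothing)=0$ and $|f(S\cup S')-f(S)-f(S')|\le\Delta$ for all disjoint $S,S'$. Then some additive $\mu\colon2^T\to\mathbb R$ satisfies $|f(S)-\mu(S)|\le45\Delta$ for all $S$.}

\subsection*{A separation lemma}

\begin{lemma}\label{lem:sep}
Let $W_0\supseteq\dots\supseteq W_4$ be subsets of $[-1,1]^T$ that are closed under raising coordinates. Suppose for $j=0,\dots,3$ that the midpoint of two points of $W_{j+1}$ lies in $W_j$, and that the midpoint of two points of the cube outside $W_j$ lies outside $W_{j+1}$. Suppose also that
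\[
\alpha\one\notin W_0,\qquad\beta\one\in W_4,\qquad0<\alpha<\beta\le\min\{\tfrac12,\,1.001\,\alpha\}.
\]
Then some $w\ge0$ satisfies $x\cdot w>0$ for all $x\in W_4$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\beta-\alpha$ and $Q=[-\frac14,\frac14]^T$. For $x\in Q$ let
\[
F_j(x)=\inf\{t\in[-\tfrac34,\tfrac34]:x+t\one\in W_j\}.
\]
The value $t=\frac34$ belongs to this set and $t=-\frac34$ does not. So $F_j(x)$ is also the supremum of the values that do not belong to it. We have $F_0\le\dots\le F_4$ and $\alpha\le F_j(0)\le\beta$. The midpoint assumptions give
\begin{equation}\label{eq:jensen}
F_{j-1}\Big(\frac{x+y}2\Big)\le\frac{F_j(x)+F_j(y)}2\le F_{j+1}\Big(\frac{x+y}2\Big)\qquad(j=1,2,3).
\end{equation}
Taking $y=-x$ yields
\begin{equation}\label{eq:odd}
2\alpha\le F_j(x)+F_j(-x)\le2\beta\qquad(j=1,2,3).
\end{equation}
Since $F_3(-x)\ge F_1(-x)$, it follows that $F_3(x)-F_1(x)\le2\varepsilon$ on $Q$. By \eqref{eq:jensen}, the function $F=F_2$ therefore satisfies
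\begin{align}
\Big|F\Big(\frac{x+y}2\Big)-\frac{F(x)+F(y)}2\Big|&\le2\varepsilon,\label{eq:mid}\\
|F(x)+F(y)-F(x')-F(y')|&\le4\varepsilon\quad\text{if }x+y=x'+y'.\label{eq:mod}
\end{align}

Let $v_S$ be the vertex of $Q$ that is positive exactly on $S$. By \eqref{eq:mod}, the Kalton--Roberts theorem applies to $f(S)=F(v_S)-F(v_\varnothing)$ with $\Delta=4\varepsilon$. Hence an affine function $h(x)=h(0)-x\cdot w$ is within $180\varepsilon$ of $F$ on the vertices. Every point of $Q$ is the midpoint of a vertex and a point of $Q$. By \eqref{eq:mid}, the finite number $E=\sup_Q|F-h|$ satisfies $E\le\frac12(180\varepsilon+E)+2\varepsilon$, so $E\le184\varepsilon$.

Now let $x\in W_4$ and $z=x/4$. Taking the midpoint with $\beta\one$ twice gives $z+\frac34\beta\one\in W_2$, so $F(z)\le\frac34\beta$. With \eqref{eq:odd},
\[
z\cdot w=\frac{h(-z)-h(z)}2\ge\alpha-F(z)-184\varepsilon\ge\frac\alpha4-185\varepsilon>0 .
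\]
Finally, let $w^+$ be the positive part of $w$. Raising $x\in W_4$ to $1$ wherever $w_i<0$ gives a point $x'\in W_4$, and $x\cdot w^+\ge x'\cdot w>0$. So $w^+$ is as required.
\end{proof}

\subsection*{Families of sign vectors}

For $x\in[-1,1]^n$ let $R(x)$ be the vector whose $j$-th partial sum is $2\lceil(\hat x(j)+j)/2\rceil-j$. As $(\hat x(j)+j)/2$ grows in steps between $0$ and $1$, this is a sign vector. It is the least sign vector that dominates $x$, and its partial sums exceed those of $x$ by less than $2$. The map $R$ preserves dominance, and $R(p,x)=(p,R(x))$ if $p$ is a sign vector.

Until the end of this subsection, let $\W\subseteq\{-1,1\}^n$ and $\W^*=\{-\sigma:\sigma\notin\W\}$ satisfy:
\begin{itemize}
\item[(W1)] A sign vector that dominates a member of $\W$ belongs to $\W$.
\item[(W2)] No member of $\W$ has only negative partial sums.
\item[(W3)] If $\sigma,\tau\in\W$ and a sign vector $\zeta$ satisfies
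\[
2\hat\zeta(j)-\hat\sigma(j)-\hat\tau(j)\ge\min\{4,d(j)\}\quad\text{for all }j,
\]
with $d$ as in Section~\ref{sec:illustration}, then $\zeta\in\W$. The same holds for $\W^*$.
\end{itemize}
We call the left side in (W3) the \emph{surplus} at $j$. The inequality at $j$ certainly holds if $\zeta_i\ge\max\{\sigma_i,\tau_i\}$ for all $i\le j$.

For a \emph{prefix} $p\in\{-1,1\}^k$ put
\[
W(p)=\{x\in[-1,1]^{n-k}:(p,R(x))\in\W\}.
\]
By (W1), this set is closed under raising coordinates and grows when $p$ is raised. Let $p^{+i}$ arise from $p$ by turning its last $i$ minus signs into plus signs, and $p^{-i}$ by turning its last $i$ plus signs into minus signs.

\begin{lemma}\label{lem:mid}
Let $x,y\in[-1,1]^{n-k}$, $z=(x+y)/2$ and $i\ge1$. Whenever the prefixes are defined:
\begin{itemize}
\item[(a)] Let $p'$ arise from $p$ by turning any two minus signs into plus signs. If $x,y\in W(p)$, then $z\in W(p')$. If $x,y\notin W(p')$, then $z\notin W(p)$.
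\item[(b)] If $x\in W(p)$ and $y\in W(p^{-(2i+4)})$, then $z\in W(p^{-i})$.
\item[(c)] If $x\notin W(p)$ and $y\notin W(p^{+(2i+4)})$, then $z\notin W(p^{+i})$.
\end{itemize}
\end{lemma}

\begin{proof}
In each claim let $\sigma,\tau,\zeta$ be $R(x),R(y),R(z)$ preceded by the respective prefixes. For claims about membership apply (W3) to these vectors and $\W$. For claims about non-membership apply it to their negatives and $\W^*$. Either way, rounding lowers the surplus at a position $j>k$ by less than $4$ compared to position $k$. So it suffices to check the inequality for $j\le k$ and to find a surplus of $8$ at $k$.

This is immediate in (a). In (b), $\zeta_l=\sigma_l\ge\tau_l$ holds for all $l$ before the first position at which $p^{-i}$ differs from $p$. From there up to $k$, suppose that $\zeta$ has had $f\le i$ of its sign changes. Then $\tau$ has had $i+4+f$, and the surplus is $2(i+4+f)-4f\ge8$. The computation for (c) is the same with signs reversed.
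\end{proof}

\begin{lemma}\label{lem:core}
Let $L\le n$, where $L\ge8\lceil\log_2n\rceil+6$ or $L=10^5$. Then there is $w\ge0$ with $w_1=\dots=w_L=0$ such that $x\cdot w>0$ for all $x$ in
\[
X=\{x\in[-1,1]^n:\ x_i=-1\text{ for all }i<L,\ \ R(x)\in\W\}.
\]
\end{lemma}

\begin{proof}
We may assume $X\ne\varnothing$. By (W1),
\begin{equation}\label{eq:few}
\text{every sign vector with fewer than $L$ minus signs belongs to }\W .
\end{equation}
Let $q$ be a prefix of length $k\ge L$ with fewer than $L$ minus signs. If $x\in X$ has tail $x'=(x_{k+1},\dots,x_n)$, then $x\preceq(q,x')$ and hence $x'\in W(q)$. So it suffices to find one such $q$ and non-negative weights on the last $n-k$ players that have a positive product with every point of $W(q)$.

\emph{The logarithmic bound.} Let $u=2\lceil\log_2n\rceil$ and $L\ge4u+6$. Let $q$ consist of $L-1$ minus signs followed by one plus sign. Then $L<n$ by (W2) and \eqref{eq:few}.

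Suppose that a convex combination $z$ of points of $W(q)$ has all coordinates below $1/n$. Draw $2^u$ of these points independently, using the coefficients as probabilities. Their average $z'$ has expected $\ell_1$-distance at most $n2^{-u/2}\le1$ from $z$. So some such $z'$ has all partial sums below $2$, and $R(z')$ has all partial sums below $4$. Applying Lemma~\ref{lem:mid}(a) in $u$ rounds gives $z'\in W(q^{+2u})$. But $q^{+2u}$ has only negative partial sums and total $4u+2-L\le-4$. This contradicts (W2).

Thus a non-zero $w$ separates the convex hull of $W(q)$ from the open convex set $\{z:z_i<1/n\text{ for all }i\}$. We may orient it so that $w\ge0$ and $x\cdot w\ge\frac1n\sum_iw_i>0$ on $W(q)$.

\emph{The constant bound.} Let $L=10^5$. For $L\le k\le n$ let $p_k$ be the prefix of length $k$ that consists of $70\,000$ minus signs followed by plus signs. Take the least $k\ge L$ with $R(p_k,\frac13\one)\in\W$. It exists because $k=n$ qualifies by \eqref{eq:few}. Write $p=p_k$, so that $\frac13\one\in W(p)$.

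\emph{Case 1: $k=L$.} Let $\theta=\inf\{t:t\one\in W(p)\}\le\frac13$. By (W2) we have $\frac1n\one\notin W(p)$, so $\theta>0$. Put $i_u=12\cdot2^u-4$, so that $i_0=8$, $i_{u+1}=2i_u+4$ and $i_{10}=12\,284$. The prefix $p^{+i_{10}}$ has only negative partial sums and total $-15\,432$. Hence $0\notin W(p^{+i_{10}})$ by (W2). For $0<t<\theta$, ten applications of Lemma~\ref{lem:mid}(c) with $x=t\one$ give
\[
\alpha\one\notin W(p^{+8}),\qquad\text{where }\alpha=(1-2^{-10})\,t .
\]
Since $1.001\,(1-2^{-10})>1$, we can choose $t<\theta<\beta\le\frac12$ with $\beta\le1.001\,\alpha$. Put $W_j=W(p^{+(8-2j)})$ for $j=0,\dots,4$, and $q=p$.

\emph{Case 2: $k>L$.} The vector $(p^{-1},\frac13\one)$ is coordinatewise at most $(p_{k-1},\frac13\one)$. By minimality of $k$, we get $\alpha\one\notin W(p^{-1})$ for $\alpha=\frac13$. Put $i_u=13\cdot2^u-4$, so that $i_0=9$, $i_{u+1}=2i_u+4$ and $i_{11}=26\,620$. The prefix $p^{-i_{11}}$ is defined and has $96\,620$ minus signs. Hence $\one\in W(p^{-i_{11}})$ by \eqref{eq:few}. Eleven applications of Lemma~\ref{lem:mid}(b) with $x=\frac13\one$ give
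\[
\beta\one\in W(p^{-9}),\qquad\text{where }\beta=\tfrac13+\tfrac23\cdot2^{-11}\le1.001\,\alpha .
\]
Put $W_j=W(p^{-(1+2j)})$ for $j=0,\dots,4$, and $q=p^{-9}$.

In both cases $\alpha\one\notin W_0$ and $\beta\one\in W_4=W(q)\subseteq W_0$, which in particular forces $k<n$. Lemma~\ref{lem:mid}(a) supplies the midpoint assumptions of Lemma~\ref{lem:sep}, and that lemma yields the weights.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:three}}

Put $(g,\delta)=(1,s_1-s_2)$ if $s_1>s_2$, and $(g,\delta)=(m-1,M)$ otherwise. Let $L=L_n$ and $H=\{i\in N:i\le gL\}$. We may assume that a settled profile exists. By (C1), $\rho$ is not constant, so $n>gL$.

Let $\PP$ be settled with winner $a$, and let $b\ne a$. If the players in $H$ switch to ranking $b$ first and $a$ last, then $a$ still wins. So the following lead is revealed:
\begin{equation}\label{eq:y}
y_i=-M\ \text{ for }i\in H,\qquad y_i=\ell_{ab}(\PP)_i\ \text{ for }i\notin H .
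\end{equation}

\emph{Duels.} Divide the players into $n'=\lfloor n/g\rfloor$ consecutive blocks of size $g$ and a remainder. For $x\in\mathbb R^{n'}$ let $e(x)\in\mathbb R^n$ have entry $x_j$ at position $gj$ and zeros elsewhere. The map $e$ preserves dominance. For $\sigma\in\{-1,1\}^{n'}$ we define a \emph{duel} $\PP^\sigma$ with $\ell_{a_1a_2}(\PP^\sigma)=\delta e(\sigma)$.

If $s_1>s_2$, player $i$ ranks $a_1$ and $a_2$ on top, in the order given by $\sigma_i$. If $s_1=s_2$, player $gj$ ranks one of them first and the other last, as given by $\sigma_j$. A player whose number is congruent to $u\in\{1,\dots,m-2\}$ modulo $g$ then ranks $a_1,a_2$ on top and $a_{u+2}$ last.

Every third alternative $c$ satisfies $\ell_{ca_1}+\ell_{ca_2}\preceq0$ at a duel. This is clear if $s_1>s_2$. Otherwise only the last player of a block can contribute a positive entry. That entry is at most $M$, and an earlier player of the block contributes $-2M$. By (C2), $c$ cannot win. So $\W=\{\sigma:\rho(\PP^\sigma)=a_1\}$ satisfies
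\begin{equation}\label{eq:duel}
\delta e(\sigma)\text{ is revealed for }\sigma\in\W,\text{ and strictly revealed for }\sigma\in\W^* .
\end{equation}

\emph{The conditions on $\W$.} (W1) follows from \eqref{eq:duel} and (C2).

Suppose that $\sigma\in\W$ has only negative partial sums. By \eqref{eq:abel}, an ordered vector that meets $\delta e(\sigma)$ vanishes from position $g$ on. It then cannot meet a lead of the form \eqref{eq:y}, contrary to 2-consistency. This proves (W2).

For (W3), let $\sigma,\tau\in\W$ and $\sigma+\tau\preceq2\zeta$. If $\zeta\notin\W$, then $\delta e(\sigma)$, $\delta e(\tau)$ and $-\delta e(\zeta)$ are revealed, the last one strictly. No ordered vector meets all three, a contradiction. The argument for $\W^*$ is the same, with the first two leads strict.

\emph{The weights.} Let $w\in\mathbb R^{n'}$ be given by Lemma~\ref{lem:core}. For a lead $y$ as in \eqref{eq:y}, put $x_L=0$. For $j\ne L$ let $x_j$ be the average of $y/M$ over block $j$. Then $x\in[-1,1]^{n'}$ and $x_j=-1$ for $j<L$. Moreover $y\preceq gM\,e(x)$. To see this, fix $i$ and let $j=\lfloor i/g\rfloor$. If $j<L$, then $\hat y(i)=-Mi\le-gMj=gM\hat x(j)$. If $j\ge L$, then $\hat y(i)\le\hat y(gj)+gM=gM\hat x(j)$.

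Consequently, every ordered vector that meets $y$ has a non-negative product with $e(R(x))$. By 2-consistency, $-\delta e(R(x))$ is not strictly revealed. So $R(x)\in\W$ by \eqref{eq:duel}, and $x\cdot w>0$.

Give each player in block $j$ the weight $w_j$ and the remainder weight $0$. The resulting vector $w'$ vanishes on $H$, and
\[
\ell_{ab}(\PP)\cdot w'=gM\,x\cdot w>0
\]
for every settled $\PP$ with winner $a$ and every $b\ne a$. These finitely many strict inequalities survive a small perturbation of the positive weights to rationals, and then a scaling to integers.\qed

\subsection*{Proof of Theorem~\ref{thm:borda}}

Define $H$, the leads \eqref{eq:y}, the duels and $\W$ as above, with $g=\delta=1$. Statements \eqref{eq:y}, \eqref{eq:duel} and (W1) used only completeness, and (W2) now follows from (C1).

Call a vector \emph{good} if it dominates a revealed lead, and \emph{strictly good} if it dominates a strictly revealed one. By (C2),
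\begin{equation}\label{eq:good}
\text{if $x$ is good, then $-x$ is not strictly good.}
\end{equation}

\emph{Claim.} Suppose that all players rank $b_1,\dots,b_t$ in the top $t$ positions, where $2\le t\le m$, and let $x^u=\ell_{b_ub_{u+1}}$. If $x^1,\dots,x^{t-1}$ are all good, so is their sum. If they are all strictly good, so is their sum.

Renaming the alternatives does not change these vectors. In the first case name them $b_u=a_u$, and in the second $b_u=a_{t+1-u}$. No alternative outside the top $t$ wins, by (C1). If $b_{u+1}$ won, then $-x^u$ would be strictly revealed in the first case and revealed in the second. Both contradict \eqref{eq:good}. So $b_1$ wins. Its lead over $b_t$ is the sum, which is thus revealed, and strictly so in the second case. This proves the claim.

Let player $i$ rank $b_1,\dots,b_t$ in this order if $\sigma_i=1$, and in reverse order if $\sigma_i=-1$. Then every $x^u$ equals $\sigma$. The claim and \eqref{eq:duel} show for $1\le u\le m-1$ that
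\begin{equation}\label{eq:scale}
u\sigma\text{ is good for }\sigma\in\W,\text{ and strictly good for }\sigma\in\W^* .
\end{equation}

Now let $\sigma,\tau\in\W$ and $\zeta$ be as in (W3), and take the profile of Table~\ref{tab:mix}. By \eqref{eq:mix}, the vectors $x^1$ and $x^2$ are good and $x^1+x^2\preceq2\zeta$. So $2\zeta$ is good by the claim. If $\zeta\notin\W$, then $-2\zeta$ is strictly good by \eqref{eq:scale}, which contradicts \eqref{eq:good}. Exchanging ``good'' and ``strictly good'' gives the assertion for $\W^*$. Thus (W3) holds, and Lemma~\ref{lem:core} provides weights $w$ that vanish on $H$.

For $y$ as in \eqref{eq:y} put $x=y/(m-1)$. The vector $(m-1)R(x)$ dominates $y$ and is therefore good. By \eqref{eq:good} and \eqref{eq:scale}, $R(x)\in\W$. Hence $\ell_{ab}(\PP)\cdot w=(m-1)\,x\cdot w>0$, and we pass to integer weights as before.\qed

\subsection*{Proof of Theorem~\ref{thm:binary}}

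The game is complete, so we can number the players such that (W1) holds. Let $H$ consist of the first $L_n$ players. If $n\le L_n$, we take $H=N$ and no profile is settled.

If $\sigma\in\W$ had only negative partial sums, then $-\sigma$ would dominate $\sigma$ and win too. This is impossible in a constant-sum game, so (W2) holds.

For $\sigma,\tau\in\W$ let $\sigma'=R((\sigma+\tau)/2)$. This vector agrees with $\sigma$ and $\tau$ where they agree, and alternates $1,-1,1,\dots$ on the other positions. So $\tau'=\sigma+\tau-\sigma'$ is a sign vector with $\tau'\preceq\sigma'$. By 2-trade robustness one of $\sigma',\tau'$ wins, and hence $\sigma'$ does. Every sign vector $\zeta$ with $\sigma+\tau\preceq2\zeta$ dominates $\sigma'$. As $\W^*=\W$, this proves (W3).

Take $w$ from Lemma~\ref{lem:core}. If a coalition $\sigma$ wins whatever $H$ does, then $\sigma\cdot w>0$. If it loses whatever $H$ does, then the same applies to $-\sigma$, so $\sigma\cdot w<0$. Integer weights are obtained as before.\qed

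\subsection*{Proof of Corollary~\ref{cor:share}}

Fix the rankings of the players outside $H$. If the profile is not settled, then for at least one of the $(m!)^{|H|}$ choices of rankings in $H$ some single player in $H$ can change the winner. So the share of unsettled profiles is at most $(m!)^{|H|}\sum_{i\in H}I_i$. Finally, $|H|\le10^5(m-1)$.\qed

\subsection*{Proof of Proposition~\ref{prop:two}}

Let player~1 be followed by consecutive groups $G_1,\dots,G_5$ with $|G_j|=100^jL$. Put $C_j=G_1\cup\dots\cup G_j$. Let the ordered vector $w^j$ give weight $|C_j|/2+1$ to player~1, weight $1$ to the members of $C_j$, and $0$ to all others. At each profile, $w^j$ orders the alternatives by their weighted votes, with ties broken by index.

Let $a$ be the favorite of player~1. An alternative can precede $a$ in the $j$-th order only with more than half of the votes in $C_j$, and it then comes first. Let $\rho$ select $b\ne a$ if $b$ comes first in at least three of the five orders, and $a$ if there is no such $b$. In either case the winner precedes any given rival in at least three orders. So each revealed lead is met by three of the $w^j$, and any two are met by a common one. Thus $\rho$ is 2-consistent.

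Consider the profiles in which $a_2$ gets exactly $80\%$ of the votes in each of three groups, and $a_1$ gets all other votes. Let $G_j$ be one of these groups, and let any $L$ players change their rankings. Under $w^j$, alternative $a_2$ keeps a score of at least $0.79|G_j|$. The total weight is $\frac32|C_j|+1\le1.54|G_j|$, so $a_2$ still comes first. Hence these profiles are settled with winner $a_2$ for every $H$ with $|H|\le L$.

In a uniformly random such profile, each player votes for $a_2$ with probability at most $\frac35\cdot\frac45<\frac12$. So for every $w\ge0$, one of them gives $a_2$ at most half of the weight, and $r|w$ selects $a_1$ there.\qed

\subsection*{Proof of Proposition~\ref{prop:exact}}

Take an even $k>\max\{K,3\}\,m^2M$. Let the players be the vectors $\pi\in\{-1,1\}^k$ with sum zero, and define sign vectors $\sigma^1,\dots,\sigma^k$ by $\sigma^l_\pi=\pi_l$. They sum to zero, and their span $V$ is orthogonal to $\one$.

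The vector $x=\sum_lc_l\sigma^l$ has entry $c\cdot\pi$ for player $\pi$. Exchanging a plus sign at $l$ with a minus sign at $l'$ lowers this entry by $2(c_l-c_{l'})$. So $x=0$ only for constant $c$, and any $k-1$ of the $\sigma^l$ are linearly independent.

Suppose that $x$ has integer entries in $[-M,M]$. Shift $c$ by a constant so that its $(k/2)$-th largest entry is $0$. Then all $c_l$ lie in $\frac12\mathbb Z$. The player whose plus signs mark the $k/2$ largest $c_l$ has entry $\sum_l|c_l|$. Hence at most $2M$ of the $c_l$ are non-zero. In particular, the entries of a vector in $V\cap\{-1,0,1\}^n$ depend on at most two coordinates of $\pi$, so each value taken occurs more than once. Thus $V$ contains no difference of two distinct unit vectors.

Choose a positive $w^0\in V^\perp$ with $x\cdot w^0\ne0$ for all integer $x\in[-M,M]^n\smallsetminus V$. Its entries are distinct, and we number the players so that they decrease. For $l=1,\dots,k$ choose $u^l$ with $\sigma^{l'}\cdot u^l=1$ for all $l'\ne l$, and put $w^l=w^0+\eta u^l$. For small $\eta>0$ all $w^l$ are ordered, and $x\cdot w^l$ has the sign of $x\cdot w^0$ for every lead $x\notin V$. For a lead $x\in V$, with $c$ shifted as above, $x\cdot w^l=\eta\sum_{l'}c_{l'}$ whenever $c_l=0$.

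So every lead has the same sign under all but at most $2M$ of the vectors $w^1,\dots,w^k$. At each profile, all but at most $m^2M$ of the committees $r|w^l$ therefore select the same alternative. Let $\rho$ select it. Any $K$ profiles are then decided as in one common $r|w^l$, so $\rho$ is $K$-consistent.

At the duel in which $a_2$ has lead $(s_1-s_2)\sigma^l$ over $a_1$, the $k-1$ committees $r|w^{l'}$ with $l'\ne l$ select $a_2$, and so does $\rho$. Weights $w$ with $\rho=r|w$ would thus satisfy $\sigma^l\cdot w>0$ for all $l$. This contradicts $\sum_l\sigma^l=0$.\qed

\end{document}
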